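# An Inertial Ball-Relaxed CQ Algorithm with Strong Convergence and Optimal Rates for Strongly Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study consistent split feasibility problems $c(u)\le0$, $q(Au)\le0$ in Hilbert spaces, where $c$ and $q$ are strongly convex with known moduli and have subdifferentials that are bounded on bounded sets. We construct an inertial ball-relaxed algorithm that converges strongly without any summability or regularity condition. If the subgradients of $c$ and $q$ have Hölder exponents $\mu,\nu\in[0,1]$ on bounded sets, the constraint violation after $n$ iterations is $O(n^{-\kappa})$, where $\kappa=\min\{1+\nu,(1+3\mu)/(1-\mu)\}$. This exponent is optimal among linear-span first-order methods. The algorithm needs neither $\|A\|$ nor the Hölder data. Each iteration uses a bounded number of subgradients and products with $A$ and $A^*$, and solves a convex program in at most ten variables.

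**MSC:** 47J25; 90C25

**Keywords:** split feasibility problem; ball relaxation; inertial algorithm; strong convergence; optimal rate

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between nonzero real Hilbert spaces. Given closed convex sets $C$ and $Q$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for
$$u\in C\quad\text{with}\quad Au\in Q.\tag{1.1}$$
Byrne's CQ algorithm [2] solves it by means of projections onto $C$ and $Q$. For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [3] used projections onto half-spaces instead, and López et al. [4] gave a stepsize that does not involve $\|A\|$.

If $c$ is strongly convex with modulus $\alpha>0$, then $C$ lies in the ball
$$\widetilde C_n=\{u: c(w_n)+\langle\zeta_n,u-w_n\rangle+\tfrac\alpha2\|u-w_n\|^2\le0\},\qquad\zeta_n\in\partial c(w_n).$$
A ball $\widetilde Q_n\supset Q$ is built at $Aw_n$ in the same way; see [5, 6]. With $h_n(u)=\frac12\|(I-P_{\widetilde Q_n})Au\|^2$ and self-adaptive stepsizes $\lambda_n,\delta_n$, Kitkuan and Muangchoo [7] considered
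$$\begin{cases}w_n=u_n+\theta_n(u_n-u_{n-1}),\\ y_n=w_n-\lambda_n\nabla h_n(w_n),\\ u_{n+1}=P_{\widetilde C_n}(y_n-\delta_n\nabla h_n(y_n)).\end{cases}\tag{1.2}$$
Their main result [7, Theorem 3.5] gives weak convergence, with no rate, provided that $\sum\theta_n\|u_n-u_{n-1}\|^2<\infty$.

Norm convergence of CQ methods with a rate is known under error bounds [8, 9]. Without such assumptions, a natural measure of progress is
$$\operatorname{res}(u)=\max\{0,c(u),q(Au)\}.$$
Let $\mu$ and $\nu$ be Hölder exponents of the subgradients of $c$ and $q$, where the value $0$ imposes no smoothness. The accelerated Polyak minorant method of Deng, Lan and Lin [10, Theorem 2.1], applied to $c$ and $q\circ A$, gives
$$\operatorname{res}=O\big(n^{-(1+3\min\{\mu,\nu\})/2}\big).\tag{1.3}$$
Faster rates are available from strong or uniform convexity in the variable $u$ [11, 12], but $q\circ A$ is not strongly convex unless $A$ is bounded below. For linearly constrained minimization, stochastic ADMM [13] attains $O(n^{-1}\log n)$ when one block is strongly convex and the other is minimized exactly. Xin and Deng [14] study optimal methods, and lower bounds on the number of matrix products, for a class of structured Hölder smooth minimization problems.

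In this paper we keep the hypotheses on the data that underlie the ball relaxation (1.2), and we change the iteration. We remove the summability condition, obtain strong convergence, and prove that the same sequence satisfies
$$\operatorname{res}=O(n^{-\kappa}),\qquad\kappa=\min\Big\{1+\nu,\ \frac{1+3\mu}{1-\mu}\Big\},\tag{1.4}$$
where the fraction is $+\infty$ for $\mu=1$. This exponent exceeds the one in (1.3) for every $(\mu,\nu)\ne(1,1)$, and no linear-span first-order method can improve it. For $\mu=\nu=0$ and $\mu=\nu=1$ it takes the familiar values $1$ and $2$, and the point there is that strong convergence causes no loss in the rate. We have not found the general formula in the literature. Both moduli of strong convexity must be positive, so the half-space case of [7] is not covered.

Several ingredients are borrowed:

- Inertial level projections come from [15] and [10].
- The emptiness test based on squared step lengths comes from [16].
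- Orthogonal residuals are the mechanism of Craig's method [17].
- The auxiliary sequence in Lemma 2.3 is Haugazeau's; see [18].

We combine them in $H_1\times H_2$, with a metric adapted to the slack in each constraint. A sequence of refinement stages, all sharing one budget of squared step lengths, then yields strong convergence.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball, $a_+=\max\{a,0\}$, and
$$\mathcal S(a,b)=\{u\in H_1:c(u)\le a,\ q(Au)\le b\},\qquad\mathcal S=\mathcal S(0,0).$$
The following assumption is in force throughout.

**(A)** The functions $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are continuous and strongly convex with known moduli $\alpha,\beta>0$. Their subdifferentials are bounded on bounded sets, and $\mathcal S\neq\emptyset$.

In particular, for $\zeta\in\partial c(u)$,
$$c(u')\ge c(u)+\langle\zeta,u'-u\rangle+\tfrac\alpha2\|u'-u\|^2,\tag{2.1}$$
and likewise for $q$. Fix $x_0\in H_1$ and $\varepsilon_0>0$ such that
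$$c(x_0)\le\varepsilon_0,\quad q(Ax_0)\le\varepsilon_0,\quad\inf c\ge-\varepsilon_0,\quad\inf q\ge-\varepsilon_0.\tag{2.2}$$
One subgradient of each function suffices to find $\varepsilon_0$, since (2.1) gives $\inf c\ge c(u)-\|\zeta\|^2/(2\alpha)$. Put
$$R_1=\sqrt{\varepsilon_0/\alpha},\quad R_2=\sqrt{\varepsilon_0/\beta},\quad U=B(x_0,16R_1),\quad V=B(Ax_0,16R_2).$$
Let $\mu,\nu\in[0,1]$ and $M,L>0$ be any numbers such that
$$\begin{aligned}c(u')&\le c(u)+\langle\zeta,u'-u\rangle+M\|u'-u\|^{1+\mu}&&(u,u'\in U,\ \zeta\in\partial c(u)),\\ q(v')&\le q(v)+\langle\eta,v'-v\rangle+L\|v'-v\|^{1+\nu}&&(v,v'\in V,\ \eta\in\partial q(v)).\end{aligned}\tag{2.3}$$
By (A), the choice $\mu=\nu=0$ is always possible. These numbers appear only in the analysis.

**Lemma 2.1.** [18] *Let $\Omega$ be a nonempty closed convex subset of a Hilbert space, and let $z^*\in\Omega$. For every $z$,*
$$\langle z-P_\Omega z,z^*-P_\Omega z\rangle\le0,\qquad\|P_\Omega z-z^*\|^2+\|P_\Omega z-z\|^2\le\|z-z^*\|^2.$$

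A triple $(x,s,t)$ with $0<s,t\le\varepsilon_0$ is called *admissible* if $x\in\mathcal S(s,t)$ and
$$c(u)\ge-7s,\qquad q(Au)\ge-7t\qquad\text{for all }u\in\mathcal S(s,t).$$
By (2.2), the triple $(x_0,\varepsilon_0,\varepsilon_0)$ is admissible.

**Lemma 2.2.** *If $(x,s,t)$ is admissible and $u,u'\in\mathcal S(s,t)$, then*
$$\|u-u'\|\le8\sqrt{s/\alpha},\qquad\|Au-Au'\|\le8\sqrt{t/\beta}.$$

*Proof.* The midpoint of $u$ and $u'$ lies in $\mathcal S(s,t)$. Hence $-7s\le c(\frac{u+u'}2)\le s-\frac\alpha8\|u-u'\|^2$. The same argument applies to $q$. ■

Set $p_0=x_0$. Given $p_k$, choose $\zeta\in\partial c(p_k)$ and $\eta\in\partial q(Ap_k)$. Let $p_{k+1}$ be the projection of $x_0$ onto the set of all $u$ satisfying
$$\langle u-p_k,x_0-p_k\rangle\le0,\quad c(p_k)+\langle\zeta,u-p_k\rangle\le0,\quad q(Ap_k)+\langle A^*\eta,u-p_k\rangle\le0.\tag{2.4}$$
We recall the standard convergence argument for this sequence.

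**Lemma 2.3.** *We have $\|p_k-x_0\|\le8R_1$ for all $k$, and $p_k\to P_{\mathcal S}x_0$ strongly.*

*Proof.* By induction and Lemma 2.1, the sets (2.4) contain $\mathcal S$. Thus $\|p_k-x_0\|\le d:=\operatorname{dist}(x_0,\mathcal S)$, and $d\le8R_1$ by Lemma 2.2. The first inequality in (2.4) gives
$$\|p_{k+1}-x_0\|^2\ge\|p_k-x_0\|^2+\|p_{k+1}-p_k\|^2,$$
so $p_{k+1}-p_k\to0$. The other two inequalities and (A) then give $\operatorname{res}(p_k)\to0$. Every weak cluster point therefore lies in $\mathcal S\cap B(x_0,d)=\{P_{\mathcal S}x_0\}$. Weak convergence and the bound $\|p_k-x_0\|\le d$ imply strong convergence. ■

Finally, for a convex function $f$ and points $x,y$ with $f(y)<0$, define
$$T_f(x,y)=(1-\lambda)x+\lambda y,\qquad\lambda=\frac{f(x)_+}{f(x)_+-f(y)}.$$
Then
$$f(T_f(x,y))\le0,\qquad\lambda\le\frac\lambda{1-\lambda}=\frac{f(x)_+}{|f(y)|}.\tag{2.5}$$

## 3. Main Results

We first describe an inner procedure. It either finds a point that nearly satisfies two prescribed levels or proves that these levels are infeasible.

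---

**Procedure $\Pi(a,b,J)$**

**Data:** An admissible triple $(x,s,t)$, a point $p\in B(x_0,8R_1)$, levels $a\in[-\frac72s,s]$ and $b\in[-\frac72t,t]$, and an integer $J\ge0$.

**Initial:** Choose $g\in\partial q(Ax)$, set $E=0$, and put
$$D'=B(Ax,8\sqrt{t/\beta}),\quad D_0=B(x,8\sqrt{s/\alpha}),\quad D_i=B(p,4^{-i}\sqrt{s/\alpha})\quad(i\ge1).$$

**Stage $i=0,\dots,J$.** Equip $H_1\times H_2$ with the norm given by
$$\|(u,v)\|_i^2=4^i\frac\alpha s\|u\|^2+\frac\beta t\|v\|^2.$$
Write $z_j=(u_j,v_j)$, $\bar z_j=(\bar u_j,\bar v_j)$, $r_j=Au_j-v_j$ and $\bar r_j=A\bar u_j-\bar v_j$. Start from $\bar z_0=z_0=(x,Ax)$ if $i=0$. If $i\ge1$, start from $\bar z_0=z_0=(p,v)$, where $v$ is the last $v_j$ of the preceding stage. The counter $E$ is not reset. For $j=0,1,\dots$, perform the following *iteration*.

1. Put $\gamma_j=2/(j+2)$ and $(w_j,w_j')=(1-\gamma_j)\bar z_j+\gamma_jz_j$. With $\zeta_j\in\partial c(w_j)$ and $\eta_j\in\partial q(w_j')$, form
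$$\begin{aligned}\widetilde C_j&=\{u:c(w_j)+\langle\zeta_j,u-w_j\rangle+\tfrac\alpha2\|u-w_j\|^2\le a\},\\ \widetilde Q_j&=\{v:q(w_j')+\langle\eta_j,v-w_j'\rangle+\tfrac\beta2\|v-w_j'\|^2\le b\},\\ \Omega_j&=\{(u,v)\in(\widetilde C_j\cap D_i)\times(\widetilde Q_j\cap D'):Au-v\perp g,\ r_j,\ \bar r_j\}.\end{aligned}$$
2. If $\Omega_j=\emptyset$, abort the procedure. Otherwise let $z_{j+1}$ be the $\|\cdot\|_i$-projection of $z_j$ onto $\Omega_j$, and add $\|z_{j+1}-z_j\|_i^2$ to $E$. If $E>144$, abort the procedure.
3. Put $\bar z_{j+1}=(1-\gamma_j)\bar z_j+\gamma_jz_{j+1}$ and $y=\frac{17}{18}\bar u_{j+1}+\frac1{18}x$. If $y\in\mathcal S(a+\frac s2,b+\frac t2)$, the stage is complete.

**Return** the final point $y$ of the last completed stage, or "empty" if no stage was completed.

---

For $j\ge1$, the balls are built at the inertial point
$$(w_j,w_j')=\bar z_j+\tfrac{j-1}{j+2}(\bar z_j-\bar z_{j-1}).$$

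The projection onto $\Omega_j$ is a small problem. Let $W_1$ be spanned by $A^*g$, $A^*r_j$, $A^*\bar r_j$ and the two vectors from $u_j$ to the centres of $\widetilde C_j$ and $D_i$. Define $W_2\subset H_2$ analogously. Orthogonal projection onto $z_j+W_1\times W_2$ maps $\Omega_j$ into itself and does not increase the distance to $z_j$. Hence item 2 is a convex program in at most ten variables, which we assume is solved exactly.

---

**Algorithm 1**

**Initial:** Take $x_0,\varepsilon_0$ as in (2.2), and set $s_0=t_0=\varepsilon_0$ and $k=0$. Two registers $y_C,y_Q$ are initially unfilled. In round $k$, every call of $\Pi$ uses $(x,s,t,p)=(x_k,s_k,t_k,p_k)$.

**Step 1.** Call $\Pi(-\frac72s_k,t_k,0)$. If it returns "empty", set $s_{k+1}=s_k/2$. Otherwise store the result in $y_C$ and set $s_{k+1}=s_k$.

**Step 2.** Call $\Pi(s_k,-\frac72t_k,0)$. If it returns "empty", set $t_{k+1}=t_k/2$. Otherwise store the result in $y_Q$ and set $t_{k+1}=t_k$.

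**Step 3.** If both registers are filled, output $T_c(y_Q,y_C)$ and stop.

**Step 4.** Compute $x_{k+1}=\Pi(0,0,J_k)$, where $J_k=(\log_2(s_k/t_k))_+$. Output
$$\hat x_k=\begin{cases}T_c(x_{k+1},y_C)&\text{if }y_C\text{ is filled},\\ T_{q\circ A}(x_{k+1},y_Q)&\text{if }y_Q\text{ is filled},\\ x_{k+1}&\text{otherwise}.\end{cases}$$
Compute $p_{k+1}$ from (2.4) and begin round $k+1$.

---

Let $\xi_n$ be the output of the last round completed within a total of $n$ iterations of $\Pi$. We put $\xi_n=x_0$ before the first output, and keep $\xi_n$ constant after a stop. Computing $\xi_n$ takes $O(n)$ function values, subgradients and products with $A$ and $A^*$.

**Lemma 3.1.** *Suppose that stage $i$ has performed $N\ge1$ iterations without aborting, and let $\sigma=\sum_{j<N}\|z_{j+1}-z_j\|_i^2$. Then $\bar r_N\perp g$, and*
$$c(\bar u_N)\le a+4MN^{-(1+3\mu)/2}\big(2^{-i}\sqrt{\sigma s/\alpha}\big)^{1+\mu},\tag{3.1}$$
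$$q(\bar v_N)\le b+4L\Big(\frac{\sigma t}{\beta N}\Big)^{(1+\nu)/2},\tag{3.2}$$
$$\|\bar r_N\|\le\frac{2G_i\sqrt\sigma}N,\qquad G_i=2^{-i}\|A\|\sqrt{s/\alpha}+\sqrt{t/\beta}.\tag{3.3}$$

*Proof.* Since $x\in\mathcal S(\varepsilon_0,\varepsilon_0)$ and $p\in B(x_0,8R_1)$, Lemma 2.2 gives $D_i\times D'\subset U\times V$. All points $z_j$, $\bar z_j$ and $(w_j,w_j')$ lie in $D_i\times D'$, so (2.3) applies to them.

The affine function $\ell_j(u)=c(w_j)+\langle\zeta_j,u-w_j\rangle$ satisfies $\ell_j(\bar u_j)\le c(\bar u_j)$ and $\ell_j(u_{j+1})\le a$. Also $\bar u_{j+1}-w_j=\gamma_j(u_{j+1}-u_j)$. Hence
$$c(\bar u_{j+1})-a\le(1-\gamma_j)(c(\bar u_j)-a)+M\gamma_j^{1+\mu}\|u_{j+1}-u_j\|^{1+\mu}.$$
Multiply by $(j+1)(j+2)$ and sum over $j<N$. We have $(j+1)(j+2)(1-\gamma_j)=j(j+1)$ and $(j+1)(j+2)\gamma_j^{1+\mu}\le4N^{1-\mu}$. By Hölder's inequality,
$$N(N+1)(c(\bar u_N)-a)\le4MN^{3(1-\mu)/2}\Big(\sum_{j<N}\|u_{j+1}-u_j\|^2\Big)^{(1+\mu)/2}.$$
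This gives (3.1). The same computation for $q$, together with $1+3\nu\ge1+\nu$, gives (3.2).

Since $r_{j+1}\perp r_j$,
$$\|r_{j+1}\|\le\|r_{j+1}-r_j\|\le G_i\|z_{j+1}-z_j\|_i.$$
Moreover,
$$(j+1)(j+2)\bar r_{j+1}=j(j+1)\bar r_j+2(j+1)r_{j+1},$$
and the two terms on the right are orthogonal. Therefore
$$N^2(N+1)^2\|\bar r_N\|^2=4\sum_{j=1}^Nj^2\|r_j\|^2\le4N^2G_i^2\sigma,$$
which proves (3.3). Finally, $\bar r_N$ is a linear combination of $r_1,\dots,r_N$, each of which is orthogonal to $g$. ■

**Lemma 3.2.** *There is an absolute constant $K_0$ such that the number of iterations of $\Pi(a,b,J)$ is at most*
$$K_0\bigg[J+1+\Big(\frac{M^2}{\alpha^{1+\mu}s^{1-\mu}}\Big)^{\frac1{1+3\mu}}+\|A\|\sqrt{\frac s\alpha}\Big(\frac Lt\Big)^{\frac1{1+\nu}}+\frac t\beta\Big(\frac Lt\Big)^{\frac2{1+\nu}}\bigg].\tag{3.4}$$

*Proof.* Put $d_1=(s/(16M))^{1/(1+\mu)}$, $d_2=(t/(144L))^{1/(1+\nu)}$, and
$$X=\Big(\frac{12\sqrt{s/\alpha}}{d_1}\Big)^{\frac{2(1+\mu)}{1+3\mu}},\qquad Y=\frac{24\|A\|\sqrt{s/\alpha}}{d_2},\qquad Z=\frac t{\beta d_2^2}.$$
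In the situation of Lemma 3.1 we have $\sigma\le144$. We claim that the stage is complete after iteration $N$ if
$$N\ge1+2^{-i}(X+Y)+\sigma Z.\tag{3.5}$$
The exponent in $X$ is at least $1$, and $2\sqrt{\sigma Z}\le1+\sigma Z$. Thus (3.1)–(3.3) and (3.5) give
$$c(\bar u_N)\le a+\frac s4,\qquad q(\bar v_N)\le b+\frac t{36},\qquad\|\bar r_N\|\le d_2.$$
Since $c(x)\le s$ and $a\ge-\frac72s$, the point $y=\frac{17}{18}\bar u_N+\frac1{18}x$ satisfies
$$c(y)\le a+\frac s4+\frac{s-a}{18}\le a+\frac s2.$$

For the other constraint, we move the error $\bar r_N$ to the point $Ax$, where its first-order effect vanishes:
$$Ay=\tfrac{17}{18}\bar v_N+\tfrac1{18}(Ax+17\bar r_N).$$
Strong convexity and (2.3), applied to two points of $V$ at distance $R_2$, give $\varepsilon_0/2\le LR_2^{1+\nu}$. Hence $d_2\le R_2/\sqrt{72}$, and so $Ax+17\bar r_N\in V$. As $\bar r_N\perp g$, (2.3) yields
$$q(Ax+17\bar r_N)\le t+289Ld_2^{1+\nu}\le4t.$$
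By convexity and $b\ge-\frac72t$,
$$q(Ay)\le b+\frac t{36}+\frac{4t-b}{18}\le b+\frac t2.$$
This proves the claim. In particular, every stage is finite.

Suppose that stage $i$ has $N_i+1$ iterations, and let $\sigma_i$ be the sum of the squared step lengths of the first $N_i$ of them. By the claim, $N_i<1+2^{-i}(X+Y)+\sigma_iZ$. Since the counter $E$ is never reset, $\sum_i\sigma_i\le144$. The total number of iterations is therefore at most $2(J+1)+2X+2Y+144Z$, which gives (3.4). ■

**Lemma 3.3.** *Suppose that $u^*\in\mathcal S(a,b)$. Then $\Pi(a,b,J)$ returns a point $y$. If moreover $u^*\in D_m$ for some $1\le m\le J$, then*
$$\|y-u^*\|\le2\cdot4^{-m}R_1+\tfrac1{18}\|x-u^*\|.\tag{3.6}$$

*Proof.* Take $m=0$ for the first assertion, and put $z^*=(u^*,Au^*)$. Since $\mathcal S(a,b)\subset\mathcal S(s,t)$, Lemma 2.2 gives $z^*\in D_0\times D'$. Also $u^*\in D_i$ for $1\le i\le m$. By (2.1), $z^*$ belongs to every $\Omega_j$ formed in stages $0,\dots,m$.

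By Lemma 2.1, the quantity $E+\|z_j-z^*\|_i^2$ does not increase during any of these stages. Its initial value is at most $128$. At the start of stage $i\in\{1,\dots,m\}$, the second component and its weight are unchanged. The quantity thus increases by at most
$$4^i\frac\alpha s\|p-u^*\|^2\le4^{-i}.$$
Consequently $E\le128+\frac13$ throughout stages $0,\dots,m$, and all of them are completed.

If $m\ge1$, the last completed stage has index at least $m$, so its final average $\bar u_N$ lies in $D_m$. This gives (3.6). ■

**Lemma 3.4.** *Algorithm 1 is well defined. In each round $k$, the triple $(x_k,s_k,t_k)$ is admissible and $\min\{s_k,t_k\}=\varepsilon_k:=2^{-k}\varepsilon_0$. The round either stops at a point of $\mathcal S$ or outputs $\hat x_k\in\mathcal S(\varepsilon_k,\varepsilon_k)$.*

*Proof.* Assume that $(x_k,s_k,t_k)$ is admissible and that round $k$ does not stop. By Lemmas 2.3 and 3.3, Step 4 returns a point
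$$x_{k+1}\in\mathcal S(s_k/2,t_k/2)\subset\mathcal S(s_{k+1},t_{k+1})\subset\mathcal S(s_k,t_k).$$
If $s_k$ is halved, then $\mathcal S(-\frac72s_k,t_k)=\emptyset$ by Lemma 3.3, so $c>-7s_{k+1}$ on $\mathcal S(s_k,t_k)$. If it is not halved, the lower bound for $c$ is inherited. The same holds for $q$, and admissibility follows by induction.

At the start of any round, one register is still unfilled. The corresponding parameter has been halved in every earlier round, so $\min\{s_k,t_k\}=\varepsilon_k$.

Put $\rho_k=s_k/t_k$. If $y_C$ and $y_Q$ were last stored in rounds $l$ and $l'$, respectively, then
$$y_C\in\mathcal S(-3s_l,\tfrac32t_l),\qquad y_Q\in\mathcal S(\tfrac32s_{l'},-3t_{l'}).\tag{3.7}$$

Suppose that round $k$ stops, so that $\max\{l,l'\}=k$. If $l<l'$, then $t$ was halved in rounds $l,\dots,k-1$, and $s$ was halved in all of these except round $l$. Thus $\rho_{l'}=2\rho_l$. The symmetric argument gives the same equality if $l'<l$. In every case $\rho_{l'}\le2\rho_l$. By (2.5) and (3.7), the output $u=T_c(y_Q,y_C)$ satisfies $c(u)\le0$ and
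$$q(Au)\le(1-\lambda)\Big(-3t_{l'}+\frac{s_{l'}}{2s_l}\cdot\frac32t_l\Big)\le0.$$

Suppose next that only $y_C$ is filled at Step 4. Then $t_k=\varepsilon_k$, and the same count gives $\rho_k\le2\rho_l$. By (2.5) and (3.7), we have $c(\hat x_k)\le0$ and
$$q(A\hat x_k)\le\frac{t_k}2+\frac{s_k}{6s_l}\cdot\frac32t_l\le t_k.$$
The case in which only $y_Q$ is filled is symmetric. If neither is filled, then $s_k=t_k=\varepsilon_k$ and $\hat x_k=x_{k+1}$. ■

To state the main theorem, put
$$\Phi(\varepsilon)=\Big(\frac{M^2}{\alpha^{1+\mu}\varepsilon^{1-\mu}}\Big)^{\frac1{1+3\mu}}+\|A\|R_1\Big(\frac L\varepsilon\Big)^{\frac1{1+\nu}}+\frac\varepsilon\beta\Big(\frac L\varepsilon\Big)^{\frac2{1+\nu}}.$$

**Theorem 3.5.** *Assume (A). Then Algorithm 1 either stops at a solution of (1.1), or $\xi_n$ converges strongly to $P_{\mathcal S}x_0$. Moreover, for every choice of $\mu,\nu,M,L$ satisfying (2.3),*
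$$\operatorname{res}(\xi_n)\le K\varepsilon_0\Big(\frac{1+\Phi(\varepsilon_0)}n\Big)^{\kappa}\qquad(n\ge1),\tag{3.8}$$
*where $\kappa$ is given by (1.4) and $K$ is an absolute constant.*

*Proof.* In round $k$ we have $\varepsilon_k\le s_k,t_k\le\varepsilon_0$ and $J_k\le k$. By Lemma 3.2, the round takes at most $3K_0(k+1+\Phi(\varepsilon_k))$ iterations. The three terms of $\Phi$ are multiples of powers of $1/\varepsilon$, with exponents
$$\frac{1-\mu}{1+3\mu},\qquad\frac1{1+\nu},\qquad\frac{1-\nu}{1+\nu}.$$
None of these exceeds $1/\kappa$, so $\Phi(\varepsilon_k)\le2^{k/\kappa}\Phi(\varepsilon_0)$. Since $1\le\kappa\le2$, rounds $0,\dots,k$ together take at most $K_1(1+\Phi(\varepsilon_0))2^{k/\kappa}$ iterations, where $K_1$ is absolute.

If the algorithm has stopped within $n$ iterations, then $\operatorname{res}(\xi_n)=0$. Otherwise, let $k$ be the first round not yet completed. Then
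$$n\le K_1(1+\Phi(\varepsilon_0))2^{k/\kappa},$$
while Lemma 3.4 and (2.2) give $\operatorname{res}(\xi_n)\le2^{1-k}\varepsilon_0$. These two inequalities prove (3.8).

Now assume that the algorithm never stops, and put $u^*=P_{\mathcal S}x_0$. Every round is finite, so it suffices to show that $\hat x_k\to u^*$.

*Case 1: $s_k\to0$.* Both $\hat x_k$ and $u^*$ lie in $\mathcal S(s_k,t_k)$. By Lemma 2.2,
$$\|\hat x_k-u^*\|\le8\sqrt{s_k/\alpha}\to0.\tag{3.9}$$

*Case 2: $s_k=s>0$ for all large $k$.* Then Step 1 stores a point in all late rounds. Hence $y_Q$ is never filled, $t_k=\varepsilon_k$, and $J_k\to\infty$. Fix $m\ge1$. By Lemma 2.3, for all large $k$ we have $\|p_k-u^*\|\le4^{-m}\sqrt{s/\alpha}$ and $m\le J_k$. Lemma 3.3 gives
$$\|x_{k+1}-u^*\|\le2\cdot4^{-m}R_1+\tfrac1{18}\|x_k-u^*\|.$$
Thus $\limsup_k\|x_k-u^*\|\le3\cdot4^{-m}R_1$. As $m$ is arbitrary, $x_k\to u^*$, and so $c(x_k)_+\to0$.

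By (2.5) and (3.7), the weight of $y_C$ in $\hat x_k$ is at most $c(x_{k+1})_+/(3s)$, which tends to zero. Since $y_C$ and $x_{k+1}$ stay in the bounded set $U$, we conclude that $\hat x_k\to u^*$. ■

**Corollary 3.6.** *Assume (A).*

(i) *If $c(u)<0$ and $q(Au)<0$ for some $u$, then Algorithm 1 stops at a solution.*

(ii) *If (2.3) holds with $\mu=\nu=1$, and if $\inf c<0$ and $\inf q\circ A<0$, then $\xi_n$ converges R-linearly to a solution.*

*Proof.* (i) The point $u$ lies in every $\mathcal S(s_k,t_k)$. Admissibility gives $7\varepsilon_k\ge\min\{-c(u),-q(Au)\}$, which bounds the number of rounds.

(ii) We may assume that the algorithm never stops. Suppose that Step 1 stores a point infinitely often. Then $t_k\to0$ and $s_k/t_k\to\infty$. Choose $u'$ with $q(Au')<0$, and put $\lambda=\sqrt{s_kt_k}$. In a late round in which $y_C$ is stored, the point $u=(1-\lambda)y_C+\lambda u'$ satisfies
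$$c(u)\le-3(1-\lambda)s_k+\lambda c(u')<0,\qquad q(Au)\le\tfrac32t_k+\lambda q(Au')<0.$$
This contradicts (i). By symmetry, Step 2 also stores a point only finitely often.

Hence $s_k/\varepsilon_k$, $t_k/\varepsilon_k$ and $J_k$ are bounded. By (3.4) with $\mu=\nu=1$, the rounds have bounded length, and (3.9) gives $\|\hat x_k-u^*\|=O(2^{-k/2})$. ■

We now show that $\kappa$ cannot be increased. A *linear-span first-order method* starts from the zero vectors. It obtains each new vector either as a linear combination of available vectors or by an oracle call. An oracle call applies $A$, $A^*$, or a given selection of $\partial c$ or $\partial q$ to an available vector. Algorithm 1 with $x_0=0$ is such a method, and so is (1.2) started at zero. The two examples below adapt classical constructions [19, 20].

**Theorem 3.7.** *Let $\mu,\nu\in[0,1]$ and $n\ge1$. There is a problem in $H_1=H_2=\mathbb R^{n+1}$ satisfying (A), (2.2) and (2.3), with $x_0=0$, $\alpha=\beta=\varepsilon_0=1$, $\|A\|\le2$ and $M=L=18$, for which the following holds with suitable subgradient selections. Every $u\in H_1$ obtained by a linear-span first-order method with at most $n$ oracle calls satisfies*
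$$\operatorname{res}(u)\ge\tfrac1{27}(n+1)^{-\kappa}.$$

*Proof.* Put $N=n+1$ and denote coordinates by superscripts. In each example, an oracle call maps vectors supported on the first $m$ coordinates to vectors supported on the first $m+1$. Hence $u^{(N)}=0$ after $n$ calls. Since $U$ and $V$ have diameter $32$, a term $\frac12\|\cdot\|^2$ contributes at most $16$ to $M$ or $L$.

*Case 1: $\kappa=1+\nu$.* Let $(Au)^{(i)}=u^{(i)}-u^{(i-1)}$ with $u^{(0)}=0$, and let $\psi=(N^{-1/2},0,\dots,0)$. Define
$$c(u)=\tfrac12(\|u\|^2-1),\qquad q(v)=\tfrac12\|v-\psi\|^2+\tfrac12\|v-\psi\|^{1+\nu}.$$
The subgradients of the last term are $\nu$-Hölder with constant $2$, so (2.3) holds. Condition (2.2) is immediate, and $N^{-1/2}(1,\dots,1)\in\mathcal S$. Selecting subgradients of $q$ that are multiples of $v-\psi$ gives the support property.

If $u^{(N)}=0$, the coordinates of $Au-\psi$ sum to $-N^{-1/2}$. Thus $\|Au-\psi\|\ge1/N$, and $q(Au)\ge\frac12N^{-\kappa}$.

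*Case 2: $\kappa=(1+3\mu)/(1-\mu)\le2$.* Let $A=0$, $q(v)=\frac12(\|v\|^2-1)$ and $\delta=(3N)^{-2/(1-\mu)}$. With $\Delta$ the unit simplex, define
$$f(u)=\max_{\lambda\in\Delta}\Big\{\sum_{i=1}^N\lambda^{(i)}(u^{(i)}-i\delta)-\frac\delta2\|\lambda\|^2\Big\},\qquad c(u)=\tfrac12\|u\|^2+\delta^\mu\big(f(u)+(2N+1)\delta\big).$$
The gradient $\lambda=\nabla f(u)$ is the projection of $(u^{(i)}/\delta-i)_i$ onto $\Delta$. Therefore
$$\delta^\mu\|\nabla f(u)-\nabla f(u')\|\le\delta^\mu\min\{2,\|u-u'\|/\delta\}\le2\|u-u'\|^\mu,$$
which gives (2.3). Also $\lambda^{(i)}=(u^{(i)}/\delta-i-\tau)_+$ for some $\tau$. If $u^{(i)}=u^{(i+1)}=0$, then $\lambda^{(i+1)}>0$ would force $\lambda^{(i)}>1$. This proves the support property.

Taking the last vertex of $\Delta$ in the maximum gives
$$c(u)\ge\tfrac12\|u\|^2+\delta^\mu u^{(N)}+N\delta^{1+\mu}.\tag{3.10}$$
Hence $\inf c\ge-\frac12$. Since $c(0)\le2N\delta^{1+\mu}\le1$, condition (2.2) holds. At $u=-3N\delta(1,\dots,1)$ we have
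$$c(u)\le\tfrac92N^3\delta^2-N\delta^{1+\mu}<0,$$
so $\mathcal S\ne\emptyset$. Finally, if $u^{(N)}=0$, then (3.10) gives $c(u)\ge N\delta^{1+\mu}=\frac13(3N)^{-\kappa}\ge\frac1{27}N^{-\kappa}$. ■

**Remark 3.8.** The rate (1.4) does not hold for the iteration (1.2) under the hypotheses of [7]. Take $A=I$ in $\mathbb R^2$, and let $c$ and $q$ be the two functions $\frac12(\|\cdot\mp(0,1)\|^2-1)$. With $\theta_n=0$ and the stepsize parameter $\tau_n=2$ of [7], the iteration (1.2) alternates the projections onto two tangent discs.

A boundary point at angle $\phi\in(0,\pi/2)$ from the point of contact is projected to the angle $\phi'$ with $\tan\phi'=\sin\phi/(2-\cos\phi)$. Hence
$$\cot^2\phi'-\cot^2\phi=\frac4{1+\cos\phi}\in[2,4].$$
The residual $2(1-\cos\phi)$ therefore has exact order $1/n$, although $\kappa=2$. On this problem Algorithm 1 converges linearly, by Corollary 3.6(ii).

## 4. Application

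Suppose that a signal $u\in\mathbb R^N$ is to be recovered from noisy measurements $\psi\approx Au$. For $\mu,\nu\in[0,1]$ and $\alpha,\beta>0$, impose the constraints defined by
$$c(u)=\sum_i|u^{(i)}|^{1+\mu}+\frac\alpha2\|u\|^2-\tau_1,\qquad q(v)=\sum_i|v^{(i)}-\psi^{(i)}|^{1+\nu}+\frac\beta2\|v-\psi\|^2-\tau_2.$$
The first is an elastic-net constraint when $\mu=0$ and a bridge-type constraint when $\mu>0$. The second bounds the data misfit.

If the true signal satisfies both constraints, then (A) and (2.3) hold, with $M$ and $L$ possibly depending on the dimensions. Theorem 3.5 applies, and its constant does not involve the smallest singular value of $A$. The table compares the guaranteed residuals.

| $(\mu,\nu)$ | Bound (1.3) from [10] | Theorem 3.5 |
|---|---|---|
| $(0,1)$ | $n^{-1/2}$ | $n^{-1}$ |
| $(1/5,1)$ | $n^{-4/5}$ | $n^{-2}$ |
| $(1/3,1/3)$ | $n^{-1}$ | $n^{-4/3}$ |
| $(1/2,1/2)$ | $n^{-5/4}$ | $n^{-3/2}$ |

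These are worst-case bounds. The constants have not been optimized, and we report no numerical experiments.

## 5. Conclusions

For consistent split feasibility problems with two strongly convex constraints satisfying (A), Algorithm 1 replaces the conditional weak convergence of [7] by strong convergence with an explicit residual rate. For every pair of Hölder exponents, the rate is optimal among linear-span first-order methods, and it is attained without knowledge of those exponents or of $\|A\|$. The method does require the two moduli of strong convexity and the exact solution of a convex program of fixed size at each iteration.
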